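\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\bf Inference on Global Covariate Effects When the Interaction Network Is Not Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox-type models for interaction data let events occur along the edges of a dynamic network. Their theory treats the network as observed, but in applications it is often built from recent events. A change in global activity can then come from the rate per edge or from the number of edges. We determine how well the two can be separated. We assume bounded rates and covariates, at most $N$ edges, a bounded dissolution hazard, and a limit on simultaneous dissolutions. Edge formation is unrestricted, and the network may react to all past events. Under a law of large numbers and a continuity condition for the covariates, a covariate effect can be estimated at rate $N^{-1/3}$. We give an equal-tailed confidence interval whose radius is locally minimax, including the constant, at Markov networks with Lipschitz covariates. A third absolute moment takes the place of the Fisher information. If the number of edges stays of order $N$ and the local covariates are non-degenerate, the minimax rate for testing whether global covariates explain a baseline of smoothness $s\geq1$ is $N^{-5s/(15s+3)}$. Finally, if the network does not react to the events, the formation hazard is bounded too, and the covariates are deterministic and Lipschitz, then the minimax rate for covariate effects is $N^{-2/5}$.
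\end{abstract}

\section{Introduction}

Records of e-mails, calls or bike rides tell us which actors interacted at which times. Counting process models for such data, see \citet{B08}, \citet{PW13} and \citet{KMP19}, contain a second object, namely the set of pairs which could have interacted. This set is a network whose edges come and go. In a Cox-type model, a pair $e$ interacts with intensity
$$C_e(t)\,\alpha_0(t)\exp(\beta_0'X_e(t)),$$
where $C_e(t)$ indicates the presence of the edge, $X_e$ are local covariates, and the baseline $\alpha_0$ is shared by all pairs. \citet{KMP21} ask whether $\alpha_0$ is explained by global covariates such as the weather. They derive the limit law of an $L^2$-statistic in the style of \citet{HM93}, using the weak dependence concepts of \citet{K21}.

This theory needs the processes $C_e$ as data, and often nobody has recorded them. In their application, \citet{KMP21} link two bike stations if there were ten or more rides in the previous month, and they point out that this convention calls for a sensitivity analysis. \citet{KMP19} keep a pair in the network for a period $\delta$ after each event and leave the best choice open. For global effects the matter is central. Fewer rides on a rainy day can mean a lower rate along each edge, or fewer edges, and the total count reflects only the product. It is therefore not clear what can be learned about $\alpha_0$ when the network is unknown.

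We answer this question without specifying a model for the network. Our main assumption is that an existing edge dissolves with hazard at most $L$. An event proves that its edge is present, and the hazard bound says how quickly this knowledge expires. We need no exchangeability, mixing or $m$-dependence, and hubs are allowed. Let $N$ bound the number of edges. For bounded rates and covariates, and with a limit on simultaneous dissolutions, we obtain three results.
\begin{enumerate}
\item Under a law of large numbers and a continuity condition for the covariates, a global or local covariate effect can be estimated at rate $N^{-1/3}$. At Markov networks with Lipschitz covariates we find the exact local minimax radius of an equal-tailed confidence interval. The optimal procedure lets each event create an edge whose weight fades linearly. The lifetime of this edge is proportional to the absolute residual in an $L^3$-regression among the covariates.
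\item Let the network size stay of order $N$, let the local covariates be non-degenerate, and let $\alpha_0$ have smoothness $s\geq1$. For the hypothesis of \citet{KMP21} with exponential links, the minimax separation rate is $N^{-5s/(15s+3)}$. Our test uses a network with long memory to predict the deviation from the hypothesis, and one with short memory to check the prediction.
\item Let the network be exogenous with bounded formation hazard, and let the covariates be deterministic and Lipschitz. Then the minimax rate for covariate effects improves to $N^{-2/5}$.
\end{enumerate}
For a known static network, the corresponding rates are $N^{-1/2}$ for effects and $N^{-2s/(4s+1)}$ for testing (cf.\ \citet{IK07}).

Unobserved at-risk indicators have mostly been handled by specifying their law. Examples are latent attrition of customers \citep{SMC87}, Markov modulated Poisson processes \citep{R94} and temporary emigration in capture-recapture studies \citep{KNH97}. \citet{FMP25} estimate common drivers together with an unknown network, but in a Hawkes model with a static network and a growing time horizon. The goodness-of-fit tests of \citet{BW24} take the risk set as given. We know of no earlier minimax theory for a risk set which is unobserved, dynamic and otherwise unspecified. Several of our tools have a history. Triangular weights and intervals which account for a worst-case bias come from regression, see \citet{SY78}, \citet{D94} and \citet{AK18}. Our criterion for intervals is that of \citet{H68}. The random signs in the testing lower bound are due to \citet{I93}, and the discretization of a pilot estimator is due to Le Cam (cf.\ Section 5.7 of \citet{vdV98}).

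Section \ref{sec:model} describes the model and the procedures. Section \ref{sec:theory} contains the theorems, the assumptions and the proofs of the two main upper bounds, and Section \ref{sec:conclusion} discusses what remains open. Supporting lemmas, the lower bounds and the exogenous case are in the supplementary Sections \ref{sec:lemmas}--\ref{sec:exo}.

\section{Model Specification and Test Strategy}
\label{sec:model}

Consider $n$ actors during a fixed period $[0,T]$, and write $e$ for a directed or undirected pair. We suppress the index $n$. The processes $C_e$, $X_e$ and $N_e$ are adapted to a filtration $(\mathcal F_t)$ which satisfies the usual conditions. The edge indicator $C_e(t)\in\{0,1\}$ is left-continuous with finitely many jumps. The local covariates $X_e$ and the deterministic global covariates $Z$ are left-continuous with right limits, and $Z$ does not depend on $n$. The interactions $(N_e)_e$ form a multivariate counting process with intensities
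\begin{equation}
\label{eq:model}
C_e(t)\lambda_e(t),\qquad \lambda_e(t):=\alpha_0(t)\exp(\beta_0'X_e(t)),
\end{equation}
and with martingales $M_e$. \emph{The data consist of $(N_e,X_e)_e$ and $Z$ only.} Let $N\to\infty$ be a known bound for the number of edges, and put
$$\eps:=N^{-1/3}.$$
For a fixed compact set $\Theta$, the hypothesis of interest is
$$H_0:\quad\alpha_0(t)=\alpha(\theta,t):=\exp(\theta'Z(t))\ \text{ for some }\theta\in\Theta.$$
We speak of the \emph{parametric model} if $\lambda_e=\exp(\vt_0'W_e)$ with $W_e:=(Z,X_e)$ and $\vt_0:=(\theta_0,\beta_0)$. Here $\vt_0$ may depend on $n$, and it converges to some $\vt_*$.

Let $\tau_1<\tau_2<\dots$ be the event times and $e_1,e_2,\dots$ the pairs involved. Let $\tau_k^+$ be the next event time of the pair $e_k$, or $T$ if there is none. Put $J_k:=(\tau_k,\tau_k^+]$ and $W_k:=W_{e_k}(\tau_k+)$. The \emph{age} $U_e(t)$ is the time since the last event of $e$ strictly before $t$, with $U_e(t)=\infty$ if there is none. The \emph{proxy network with memory $\delta$}, its size, and its number of \emph{stale} edges are
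$$\hat C_e^\delta(t):=\Ind(U_e(t)\leq\delta),\quad Y_\delta(t):=\sum_e\hat C_e^\delta(t),\quad S_\delta(t):=\sum_e\hat C_e^\delta(t)(1-C_e(t)).$$
The first two are observed. As pilot estimators we use the likelihood and the partial likelihood of the proxy network with memory $\eps$:
\begin{align*}
\tilde\vt&:=\argmax_\vt\sum_e\int_0^T\hat C_e^\eps\Big(\vt'W_e\,dN_e-\exp(\vt'W_e)\,dt\Big),\\
\tilde\beta&:=\argmax_\beta\sum_e\int_0^T\hat C_e^\eps\Big(\beta'X_e-\log\sum_{\bar e}\hat C_{\bar e}^\eps\exp(\beta'X_{\bar e})\Big)dN_e.
\end{align*}
We round the coordinates of $\tilde\beta$ to multiples of $\eps$. Estimators are defined arbitrarily when their defining expressions do not exist, and $0/0:=0$.

\textbf{A single effect.} In the parametric model, let $\psi:=c'\vt_0$ for a fixed vector $c\neq0$. For example, $\psi$ can be the coefficient of precipitation. Fix $a\in(0,1/2)$ and let $z:=\Phi^{-1}(1-a)$, where $\Phi$ is the standard normal distribution function. With $\tilde\lambda_k:=\exp(\tilde\vt'W_k)$ and the hazard bound $L$ of Assumption (D) below, define
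$$\hat I:=\min_{v:\,c'v=1}\sum_k\tilde\lambda_k|v'W_k|^3,\qquad\hat\delta:=\Big(\frac{12z^2}{L^2\hat I}\Big)^{1/3},\qquad\hat r:=\frac{L\hat\delta}2,$$
and let $\hat v$ be the minimizer. Let $G(y,u):=\sgn(y)(|y|-u)_+$. Our estimator is
\begin{align}
\hat\psi:=c'\tilde\vt&+\frac2{\hat\delta\hat I}\sum_k\tilde\lambda_k\int_{J_k}G\Big(\hat v'W_k,\frac{t-\tau_k}{\hat\delta}\Big)\Big(\exp(-\tilde\vt'W_{e_k}(t))\,dN_{e_k}(t)-dt\Big)\nonumber\\
&+\frac{L\hat\delta}{6\hat I}\sum_k\tilde\lambda_k(\hat v'W_k)^3.\label{eq:psihat}
\end{align}
Thus the $k$-th event creates an edge whose weight fades over a period $\hat\delta|\hat v'W_k|$. The last term centers the range of biases which stale edges can cause.

\textbf{The hypothesis $H_0$.} Fix $t_0\in(0,T)$ to cut off the boundary. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ belong to $L^2[t_0,T]$, and let
$$\mathcal D(\alpha_0):=\min_{\theta\in\Theta}\|\alpha_0-\alpha(\theta,\cdot)\|$$
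measure the part of the baseline which the global covariates do not explain. For $s\geq1$ put
\begin{equation}
\label{eq:rates}
\rho:=N^{-5s/(15s+3)},\qquad h:=\rho^{1/s},\qquad\text{so that}\quad\rho^2\sqrt{N\rho h}=\eps.
\end{equation}
Let $K$ be a bounded kernel which vanishes outside $(0,1]$, with $\int K=1$ and $\int u^jK(u)du=0$ for integers $1\leq j<s$. Write $K_h:=K(\cdot/h)/h$ and define
$$d\hat A_\delta(t):=\frac1{Y_\delta(t)}\sum_e\hat C_e^\delta(t)\exp(-\tilde\beta'X_e(t))\,dN_e(t),\qquad\hat\alpha(t):=\int K_h(t-u)\,d\hat A_\rho(u).$$
The estimator $\hat\alpha(t)$ uses the long memory $\rho$, and it averages only over events before $t$. We check it against the events at time $t$ in the network with the short memory $\eps$:
\begin{align*}
T_n(\theta)&:=\int_{t_0}^T\big(\hat\alpha(t)-\alpha(\theta,t)\big)\big(d\hat A_\eps(t)-\alpha(\theta,t)\,dt\big),\\
\hat{\mathcal D}&:=\min_{\theta\in\Theta_n}\sqrt{\max(T_n(\theta),0)}.
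\end{align*}
Here $\Theta_n\subseteq\Theta$ is a $\rho$-net whose size is polynomial in $N$. We reject $H_0$ for large values of $\hat{\mathcal D}$. No sample splitting is involved.

\section{Main Results}
\label{sec:theory}

\subsection{Statement of the Results}

Let $D_e(t)$ count the times $u\leq t$ with $C_e(u)=1$ and $C_e(u+)=0$.

\textbf{Assumption (D):} (Dissolution)\\
\emph{Each $D_e$ has an $(\mathcal F_t)$-intensity bounded by $L>0$ and has no jump in common with $N_e$. At most $N^{1/3}$ edges dissolve at the same instant.}

The other assumptions are listed in Section \ref{subsec:assumptions}. To formulate local lower bounds we use \emph{reference models}. Such a model is parametric with parameter $\vt_*$, satisfies (B) and (LL), and has $N$ independent pairs which can be linked. Their indicators $C_e$ are Markov chains. For some $\kappa_0>0$, these have initial probabilities in $[\kappa_0,1-\kappa_0]$, formation hazards $f_e^*(t)\in[0,L]$, and uniformly Lipschitz dissolution hazards $d_e^*(t)\in[\kappa_0,L-\kappa_0]$. Each $W_e$ is a function of time and of the past events of $e$, and it is uniformly Lipschitz between these events. We call the network \emph{basic} if the initial probabilities equal $1/2$, $f_e^*=0$ and $d_e^*=L/2$.

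With the limit $\nu$ of the empirical measure of the $W_k$ from (LL), define
\begin{equation}
\label{eq:info}
I:=\min_{v:\,c'v=1}\int\exp(\vt_*'w)\,|v'w|^3\,\nu(dw),\qquad r:=\Big(\frac{3Lz^2}{2I}\Big)^{1/3}.
\end{equation}

\begin{theorem}
\label{thm:effect}
(i) In the parametric model let (D), (B), (LL) and (C) hold. Then $N^{1/3}\hat r\to r$ in probability, $\hat\psi-\psi=O_P(N^{-1/3})$, and
$$\limsup_{n\to\infty}\IP(\hat\psi>\psi+\hat r)\leq a,\qquad\limsup_{n\to\infty}\IP(\hat\psi<\psi-\hat r)\leq a.$$
(ii) Let $\vt_*$ and $\nu$ belong to a reference model, and let $0<r_0<r$. There are two sequences of models $\IP^-$ and $\IP^+$ with independent pairs, which satisfy the assumptions of (i) with the same $L$, $\vt_*$ and $\nu$, such that every estimator $\check\psi$ has
$$\liminf_{n\to\infty}\max\Big\{\IP^-\big(\check\psi>\psi+r_0N^{-1/3}\big),\ \IP^+\big(\check\psi<\psi-r_0N^{-1/3}\big)\Big\}>a.$$
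In each probability, $\psi$ denotes the effect in the respective model.
\end{theorem}

\begin{remark}
The interval $\hat\psi\pm\hat r$ has asymptotic coverage at least $1-2a$, and it yields a test for the presence of the effect. If $c$ selects one covariate, then $I$ is the third absolute moment of its residual in a weighted $L^3$-regression on the other covariates. The radius grows only like $L^{1/3}$, which keeps a sensitivity analysis in $L$ informative. For a numerical illustration, take a constant rate $\lambda$, $10^5$ events, $L=\lambda/10$ and $a=0.025$. The formula gives a radius of $0.018$ for $\log\lambda$, compared with $0.006$ for an observed network.
\end{remark}

\begin{theorem}
\label{thm:test}
Let $s\geq1$, $a\in(0,1)$ and $\rho=N^{-5s/(15s+3)}$.

(i) Let (D), (B), (NS) and (H) hold. There is a constant $A$ such that
$$\limsup_{n\to\infty}\IP\big(|\hat{\mathcal D}-\mathcal D(\alpha_0)|>A\rho\big)\leq a.$$
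It depends only on $a$, $s$, $K$, $t_0$, $T$, $\Theta$, the dimensions and the constants in the assumptions. Hence the test $\Ind(\hat{\mathcal D}>A\rho)$ has asymptotic level at most $a$, and asymptotic power at least $1-a$ if $\mathcal D(\alpha_0)>2A\rho$.

(ii) Let $Z$ be H\"older of order $s$, let $\alpha(\theta_*,\cdot)$ satisfy the bounds in (B) and (H) strictly for some $\theta_*\in\Theta$, and let $c_0<\exp(-LT)/2$ in (NS). There are $A_0>0$ and, for all large $n$, a null model $\IP^0$ and finitely many alternatives $\IP^\omega$ with $\mathcal D(\alpha_0)\geq A_0\rho$, such that every test has
$$\IP^0(\text{reject})+\max_\omega\IP^\omega(\text{accept})\geq1-a.$$
These models have no local covariates and satisfy the assumptions of (i) uniformly.
\end{theorem}

\begin{remark}
Part (i) also estimates the size of the misfit, both for local and for fixed alternatives. The constant $A$ is avoided by rejecting when $\hat{\mathcal D}>\rho\log N$. Then both error probabilities tend to zero for alternatives with $\mathcal D(\alpha_0)>2\rho\log N$. In the least favourable null model, dissolution responds to the recent activity of the entire system. The network thereby imitates a misspecified baseline at all but very small ages.
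\end{remark}

Both lower bounds use networks which react to events. If this is excluded, the leading bias can be removed. Let $K_0(u):=4-6u$ and $\ell:=N^{-1/5}$, and define
\begin{align*}
\mathcal Q(\vt)&:=\sum_{k:\,\tau_k\leq T-\ell}W_k\bigg(\int_{(\tau_k,\tau_k+\ell]}\frac1\ell K_0\Big(\frac{t-\tau_k}\ell\Big)\exp(-\vt'W_{e_k}(t))\,dN_{e_k}(t)-1\bigg),\\
\hat\vt&:=\tilde\vt+\Big(\sum_kW_kW_k'\Big)^{-1}\mathcal Q(\tilde\vt).
\end{align*}

\begin{theorem}
\label{thm:exo}
(i) In the parametric model let (D), (B), (LL) and (E) hold. Then $\hat\vt-\vt_0=O_P(N^{-2/5})$.

(ii) Take a reference model with basic network and deterministic covariates, a unit vector $v$, and $a>0$. There are $\kappa>0$ and two sequences of models with these covariates and with parameters $\vt_*$ and $\vt_*+\kappa N^{-2/5}v$, which satisfy the assumptions of (i), such that the laws of the data have total variation distance at most $a$ for large $n$.
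\end{theorem}

At a reference model with deterministic covariates, the models in Theorem \ref{thm:effect}(ii) satisfy all of (E) except exogeneity. The difference between the exponents $2/5$ and $1/3$ is therefore caused by feedback from the events to the network.

\subsection{Assumptions}
\label{subsec:assumptions}

No constant below depends on $n$.

\textbf{Assumption (B):} (Boundedness)\\
\emph{We have $\sum_eC_e(t)\leq N$ for all $t$. The quantities $|X_e|$, $|Z|$, $|\beta_0|$ and $|\log\alpha_0|$ are bounded by $B$.}

In particular, $0<\underline\lambda\leq\lambda_e\leq\overline\lambda$ for two constants. Each edge thus produces a bounded expected number of events, and the network cannot be recovered edge by edge. The network may be sparse or dense.

\textbf{Assumption (LL):} (Law of Large Numbers)\\
\emph{Let $\nu_n$ put mass $1/N$ on each $W_k$. Then $\nu_n$ converges weakly, in probability, to a deterministic finite measure $\nu$, and $\int ww'\nu(dw)$ is positive definite.}

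This concerns observed quantities only. It requires neither a rate nor uniformity in time.

\textbf{Assumption (C):} (Continuity After Events)\\
\emph{For every $A>0$,}
$$\sum_k\int_{J_k}\Ind(t-\tau_k\leq A\eps)\,|W_{e_k}(t)-W_k|\,dt=o_P(N\eps).$$

Uniformly Lipschitz covariates satisfy (C). They may in addition jump at the events of their own pair, at finitely many fixed times, and at random times with bounded intensity.

\textbf{Assumption (NS):} (Network Size and Non-Degeneracy)\\
\emph{Let $\bar X(t)$ be the average of $X_e(t)$ over the proxy network with memory $\eps$. For some $c_0>0$, with probability tending to one, $\inf_t\sum_eC_e(t)\geq c_0N$, and the smallest eigenvalue of $\sum_e\int_0^T\hat C_e^\eps(X_e-\bar X)(X_e-\bar X)'dt$ is at least $c_0N\eps$.}

The second condition says that no local covariate is in effect a global one. It is void if there are no local covariates.

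\textbf{Assumption (H):} (H\"older Baseline)\\
\emph{The derivatives of $\alpha_0$ up to order $\lceil s\rceil-1$ are bounded by $B$. The last one is H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.}

\textbf{Assumption (E):} (Exogenous Network)\\
\emph{The $W_e$ are deterministic and uniformly Lipschitz. The formation times of each pair have an $(\mathcal F_t)$-intensity bounded by $L$. Given the whole network process, the $N_e$ are independent Poisson processes with intensities $C_e\lambda_e$.}

We write $\lesssim$ for inequality up to a constant, and a dot for a time derivative. We often use that $\sqrt{N\eps}=N\eps^2=1/\eps$.

\subsection{Proof of Theorem \ref{thm:effect}(i)}

The criterion in \eqref{eq:info} is strictly convex and coercive. Its minimizer $v_*$ is unique and satisfies the Lagrange condition
\begin{equation}
\label{eq:foc}
\int\exp(\vt_*'w)\,(v_*'w)|v_*'w|\,w\,\nu(dw)=Ic.
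\end{equation}
Lemma \ref{lem:pilot} gives $\tilde\vt-\vt_0=O_P(\eps)$. By (LL) and convexity, $\hat v\to v_*$ and $\hat I/N\to I$ in probability. Hence $\hat\delta/\eps\to\delta_*:=2r/L$, $\hat r/\eps\to r$, and $\hat b:=\hat\delta\hat v/\eps\to b_*:=\delta_*v_*$. Put $I_\pm:=\int\exp(\vt_*'w)(v_*'w)_\pm^3\nu(dw)$, so that $I_++I_-=I$. Write $u_k(t):=(t-\tau_k)/\eps$ and
$$\mathcal U(\vt,b):=\sum_k\exp(\vt'W_k)\int_{J_k}G(b'W_k,u_k)\Big(\exp(-\vt'W_{e_k})\,dN_{e_k}-dt\Big).$$
Since $G$ is positively homogeneous, \eqref{eq:psihat} becomes
\begin{equation}
\label{eq:exp1}
\frac{\hat\psi-\psi}\eps=\frac{c'(\tilde\vt-\vt_0)}\eps+\frac{2+o_P(1)}{\delta_*^2I}\,\eps\,\mathcal U(\tilde\vt,\hat b)+\frac{L\delta_*}{6I}(I_+-I_-)+o_P(1).
\end{equation}
We restrict $b$ to a ball around $b_*$. All integrands then vanish for $u_k>A$, for some constant $A\geq1$.

\emph{Step 1: The pilot cancels.} The gradient of $\mathcal U$ in $\vt$ is
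$$\sum_k\exp(\vt'W_k)\int_{J_k}G(b'W_k,u_k)\Big((W_k-W_{e_k})\exp(-\vt'W_{e_k})\,dN_{e_k}-W_k\,dt\Big).$$
Uniformly for bounded $\vt$, the $dN$-part is $\lesssim\sum_k\int_{J_k}\Ind(u_k\leq A)|W_k-W_{e_k}|dN_{e_k}$. This is $o_P(N\eps)$ by (C) and Lenglart's inequality. In the $dt$-part, replacing $(\vt,b)$ by $(\vt_*,b_*)$ costs $O_P(N\eps)(|\vt-\vt_*|+|b-b_*|)$. Now $\int_0^\infty G(y,u)du=y|y|/2$. Lemma \ref{lem:occupation} and \eqref{eq:foc} therefore show that the gradient at $b=\hat b$ equals $-N\eps(\delta_*^2Ic/2+o_P(1))$ on the segment from $\vt_0$ to $\tilde\vt$. Thus
\begin{equation}
\label{eq:exp2}
\eps\,\mathcal U(\tilde\vt,\hat b)=\eps\,\mathcal U(\vt_0,\hat b)-\frac{\delta_*^2I}2\cdot\frac{c'(\tilde\vt-\vt_0)}\eps+o_P(1).
\end{equation}

\emph{Step 2: The martingale.} With $\lambda_k:=\exp(\vt_0'W_k)$ we have $\mathcal U(\vt_0,b)=\mathcal M(b)-R_+(b)+R_-(b)$, where
\begin{align*}
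\mathcal M(b)&:=\sum_k\int_{J_k}G(b'W_k,u_k)\frac{\lambda_k}{\lambda_{e_k}}\,dM_{e_k},\\
R_\pm(b)&:=\sum_k\lambda_k\int_{J_k}\big((b'W_k)_\pm-u_k\big)_+(1-C_{e_k})\,dt.
\end{align*}
The integrands are predictable because $W_k$ is $\mathcal F_{\tau_k}$-measurable, and they are Lipschitz in $b$. Lemma \ref{lem:proxy}(b) gives
$$|R_\pm(\hat b)-R_\pm(b_*)|\lesssim|\hat b-b_*|\int_0^TS_{A\eps}\,dt=o_P(1/\eps).$$
Rosenthal's inequality and Lemma \ref{lem:proxy}(a) give $\IE|\eps\mathcal M(b_1)-\eps\mathcal M(b_2)|^j\lesssim|b_1-b_2|^j$ for each $j\geq2$. By Kolmogorov's criterion $\eps\mathcal M$ is asymptotically equicontinuous, so $\eps\mathcal M(\hat b)=\eps\mathcal M(b_*)+o_P(1)$. The jumps of $\eps\mathcal M(b_*)$ are $O(\eps)$. By Lemma \ref{lem:occupation} and $\int_0^\infty G(y,u)^2du=|y|^3/3$, its predictable variation tends to $\delta_*^3I/3$. Rebolledo's theorem yields
$$\eps\mathcal M(b_*)\overset d\to\mathcal N(0,\delta_*^3I/3).$$

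\emph{Step 3: The stale edges.} By (D), the edge $e_k$ is present just after $\tau_k$. Hence only times after the first dissolution in $J_k$ contribute to $R_\pm$. Integrating the weight from that time onwards gives $R_\pm(b_*)\leq\sum_e\int H_e^\pm dD_e$. Here $H_e^\pm$ vanishes up to the first event of $e$, and
$$H_{e_k}^\pm(t):=\frac{\eps\lambda_k}2\big((b_*'W_k)_\pm-u_k(t)\big)_+^2\quad\text{for }t\in J_k.$$
By Lemma \ref{lem:occupation}, the compensator is at most $L\sum_e\int H_e^\pm dt=(L\delta_*^3I_\pm/6+o_P(1))/\eps$. By \eqref{eq:Dvar}, the martingale part has second moment $\lesssim N^{1/3}\eps^2N\eps=o(\eps^{-2})$. Consequently,
\begin{equation}
\label{eq:range}
0\leq\eps R_\pm(b_*)\leq L\delta_*^3I_\pm/6+o_P(1).
\end{equation}

Insert \eqref{eq:exp2} into \eqref{eq:exp1}. The term with $I_+-I_-$ subtracts the midpoints of the two ranges in \eqref{eq:range}. We obtain
$$\Big|\frac{\hat\psi-\psi}\eps-\frac{2\eps\mathcal M(b_*)}{\delta_*^2I}\Big|\leq\frac{L\delta_*}6+o_P(1)=\frac r3+o_P(1).$$
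The martingale term is asymptotically normal with standard deviation $2/\sqrt{3\delta_*I}=2r/(3z)$. It exceeds $2r/3$ with limiting probability $a$, and so does its negative. This proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:test}(i)}

All $O_P$-bounds in this proof depend only on the quantities listed in the theorem. By Lemma \ref{lem:pilot}, $\tilde\beta-\beta_0=O_P(\eps)$. So, with arbitrarily high probability, $\tilde\beta$ is one of a bounded number of lattice points. We may therefore replace it by a deterministic $\beta=\beta_0+O(\eps)$. This makes $\hat\alpha$ predictable.

For $\delta\in\{\eps,\rho\}$ and $c_1$ from Lemma \ref{lem:proxy}(d), define the martingale
$$dM^\delta:=\frac{\Ind(Y_\delta\geq c_1N\delta)}{Y_\delta}\sum_e\hat C_e^\delta\exp(-\beta'X_e)\,dM_e.$$
Its jumps and the density of its predictable variation are $\lesssim1/(N\delta)\leq\eps^2$. With probability tending to one, both indicators equal one on $[t_0/2,T]$. On that event and interval,
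$$d\hat A_\delta=(\alpha_0+b_\delta)\,dt+dM^\delta,\qquad|b_\delta|\lesssim\eps+\frac{S_\delta}{N\delta}.$$
By Lemma \ref{lem:proxy}(b), the norm of $b_\delta$ in $L^2[t_0/2,T]$ is $O_P(\delta)$.

Write $g:=\hat\alpha-\alpha_0=g_1+g_2$ with $g_2(t):=\int K_h(t-u)\,dM^\rho(u)$. By (H) and Young's inequality, $\|g_1\|=O_P(h^s+\rho)=O_P(\rho)$. Moreover $\IE g_2(t)^2\lesssim1/(N\rho h)$, so \eqref{eq:rates} gives $\|g\|=O_P(\rho^2/\eps)$. With $\Delta_\theta:=\alpha_0-\alpha(\theta,\cdot)$ we have
\begin{align*}
T_n(\theta)-\|\Delta_\theta\|^2=\langle\Delta_\theta,g_1+b_\eps\rangle&+\Big(\langle g,b_\eps\rangle+\int_{t_0}^Tg\,dM^\eps\Big)\\
&+\Big(\langle\Delta_\theta,g_2\rangle+\int_{t_0}^T\Delta_\theta\,dM^\eps\Big).
\end{align*}
The first term is $\|\Delta_\theta\|O_P(\rho)$, uniformly in $\theta$. The first bracket does not depend on $\theta$. By the Cauchy-Schwarz and Lenglart inequalities, it is $O_P(\rho^2/\eps)O_P(\eps)=O_P(\rho^2)$. This is where the short memory is used, since $b_\eps$ may depend on the noise in $g$ in any way.

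For the second bracket, Fubini's theorem writes $\langle\Delta_\theta,g_2\rangle$ as an integral against $M^\rho$. Its integrand is deterministic and bounded, and has $L^2$-norm $\lesssim\|\Delta_\theta\|$. Apply Bernstein's inequality to both integrals and take a union bound over $\Theta_n$. With probability tending to one, the bracket is $\lesssim\|\Delta_\theta\|\eps\sqrt{\log N}+\eps^2\log N$ for all $\theta\in\Theta_n$. Since $\eps\sqrt{\log N}=o(\rho)$, there is $\Xi=O_P(1)$ such that
$$\big|T_n(\theta)-\|\Delta_\theta\|^2\big|\leq\Xi\,(\rho\|\Delta_\theta\|+\rho^2)\quad\text{for all }\theta\in\Theta_n.$$
Thus $\sqrt{\max(T_n(\theta),0)}$ differs from $\|\Delta_\theta\|$ by at most $2\Xi\rho$ if $\|\Delta_\theta\|\geq\rho$, and by at most $\sqrt{2\Xi}\rho$ otherwise. Finally, $\min_{\Theta_n}\|\Delta_\theta\|=\mathcal D(\alpha_0)+O(\rho)$. \qed

\section{Conclusion}
\label{sec:conclusion}

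Under the assumptions above, a bound on the dissolution hazard can replace observation of the network. Covariate effects can then be estimated and the baseline can be tested, at slower rates which we have determined. The results support building the network from recent events, and they say how long its memory should be.

Several restrictions remain. The procedures rely on quick repetitions, so bursts of activity within a pair have to be captured by the covariates. The bound $L$, the smoothness $s$ and the order of $N$ are inputs. The constant in Theorem \ref{thm:effect} is shown to be optimal for equal-tailed intervals at reference models. Theorem \ref{thm:test} gives a rate, but no sharp constant or limit law. It does not settle the case $s<1$, nor the testing rate when the pairs are known to be independent. We have not studied the finite sample behaviour of the procedures.

\newpage
\begin{center}\textbf{\Large Supplement}\end{center}

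\section{Prerequisites and Supporting Lemmas}
\label{sec:lemmas}

\subsection{Prerequisites}

Let $M$ be a martingale with $M_0=0$ and with jumps bounded by a number $\bar m$. We use the following standard results.
\begin{itemize}
\item Lenglart: If $\langle M\rangle_T=O_P(x_n^2)$, then $M_T=O_P(x_n)$. An increasing process is $o_P(x_n)$ if its compensator is.
\item Rebolledo: If $\bar m\to0$ and $\langle M\rangle_T\to\sigma^2$ in probability for a constant $\sigma^2$, then $M_T\overset d\to\mathcal N(0,\sigma^2)$.
\item Rosenthal: $\IE|M_T|^j\lesssim\IE\langle M\rangle_T^{j/2}+\bar m^j$ for each $j\geq2$.
\item Bernstein: $\IP(|M_T|\geq x,\langle M\rangle_T\leq y)\leq2\exp(-x^2/(2y+2\bar mx))$.
\end{itemize}
See Section II.5 of \citet{ABGK93} for the first two, and \citet{W99} and \citet{vdG95} for the others. We also use the innovation theorem and Jacod's likelihood formula (Sections II.4 and II.7 of \citet{ABGK93}).

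Let $M_e^D$ be the martingale of $D_e$, and let $H_e$ be bounded and predictable. By (D) and the Cauchy-Schwarz inequality, the sum of the squared jumps of $\sum_e\int H_e\,dM_e^D$ is at most $N^{1/3}\sum_e\int H_e^2\,dD_e$. Hence
\begin{equation}
\label{eq:Dvar}
\IE\Big(\sum_e\int_0^TH_e\,dM_e^D\Big)^2\leq LN^{1/3}\,\IE\sum_e\int_0^TH_e^2\,dt.
\end{equation}

\subsection{Supporting Lemmas}

\begin{lemma}
\label{lem:proxy}
Let (D) and (B) hold, and let $\eps\leq\delta\to0$.
\begin{enumerate}
\item[(a)] Each moment of $\Gamma(t):=\sup_{u>0}Y_u(t)/(1+Nu)$ is bounded uniformly in $t$ and $n$. In particular, $\IE Y_\delta(t)^j\lesssim(N\delta)^j$ for each $j\geq1$.
\item[(b)] $\sup_t\IE S_\delta(t)^2\lesssim(N\delta^2)^2$.
\item[(c)] $\IE\,\#\{k:\tau_k^+-\tau_k\leq\delta\}\lesssim N\delta$.
\item[(d)] Under (NS), $\IP(\inf_{t\in[\delta,T]}Y_\delta(t)\geq c_1N\delta)\to1$ with $c_1:=\underline\lambda c_0/8$.
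\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $\sum_eN_e$ has intensity at most $\overline\lambda N$. On an extended space we add points to obtain a Poisson process $\Pi$ of this rate on the real line. Then $Y_u(t)\leq\Pi[t-u,t)$. The ratio $\Pi[t-u,t)/(Nu)$ is a reverse martingale in $u\geq1/N$, so Doob's inequality gives the claim.

(b) An edge which is stale at time $t$ has dissolved since its last event. At that moment it belonged to the proxy network. Therefore
$$S_\delta(t)\leq\sum_e\int_{(t-\delta)_+}^t\hat C_e^\delta\,dD_e.$$
The compensator is at most $L\int_{(t-\delta)_+}^tY_\delta\,du$, whose second moment is $\lesssim(N\delta^2)^2$ by (a). By \eqref{eq:Dvar}, the martingale part has second moment $\lesssim N^{1/3}N\delta^2\leq(N\delta^2)^2$.

(c) The number is at most $\sum_e\int\hat C_e^\delta dN_e$ plus the number of events in $[T-\delta,T]$. Apply (a).

(d) Divide time into cells of length $\delta/2$. Each interval $[t-\delta,t)$ contains a cell, so it suffices to bound from below the number of distinct pairs with an event in each cell. Within a cell this number is a counting process $R$. Its intensity lies between $\underline\lambda(\sum_eC_e-R)$ and $\overline\lambda N$. By Chebyshev's inequality, the martingale parts of all cells end below $c_1N\delta$ in absolute value, except with probability $O(1/(N\delta^2))$. Suppose that also $\inf_t\sum_eC_e\geq c_0N$. In each cell, either $R$ reaches $c_0N/2$, or its compensator reaches $2c_1N\delta$. In both cases $R$ ends at or above $c_1N\delta$ for large $n$.
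\end{proof}

\begin{lemma}
\label{lem:occupation}
Let (D), (B), (LL) and (C) hold. Let $A\geq1$, let $F$ be locally Lipschitz, and recall that $u_k(t)=(t-\tau_k)/\eps$. Then, in probability,
$$\frac1{N\eps}\sum_k\int_{J_k}\Ind(u_k\leq A)\,F(W_k,W_{e_k}(t),u_k)\,dt\to\int\!\!\int_0^AF(w,w,u)\,du\,\nu(dw).$$
The same holds with an additional factor $C_{e_k}(t)$ in the integrand.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:proxy}(b), the factor $C_{e_k}$ changes the left side by $O_P(\eps)$. By (C), we may replace $W_{e_k}(t)$ by $W_k$. By Lemma \ref{lem:proxy}(c), we may then replace $J_k$ by $(\tau_k,\tau_k+A\eps]$ at a cost of $O_P(\eps)$. What remains is $\int\int_0^AF(w,w,u)\,du\,\nu_n(dw)$, and (LL) applies.
\end{proof}

\begin{lemma}
\label{lem:pilot}
Let (D) and (B) hold. In the parametric model, (LL) and (C) imply $\tilde\vt-\vt_0=O_P(\eps)$. For any baseline, (NS) implies $\tilde\beta-\beta_0=O_P(\eps)$.
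\end{lemma}

\begin{proof}
Both criteria are concave. At the true parameter, their gradients have the form
$$\sum_e\int\hat C_e^\eps g_e\,dM_e-\sum_e\int\hat C_e^\eps(1-C_e)g_e\lambda_e\,dt.$$
In the first case $g_e=W_e$. In the second case $g_e$ is $X_e$ minus its $\lambda_e$-weighted mean over the proxy network. By Lemma \ref{lem:proxy}, the gradients are $O_P(N\eps^2)$. It therefore suffices to bound the negative Hessians from below by a multiple of $N\eps$, on the unit ball around the true parameter and with probability tending to one.

In the first case, the negative Hessian dominates a multiple of $\sum_e\int\hat C_e^\eps W_eW_e'dt$, and Lemma \ref{lem:occupation} applies. In the second case, let $\Sigma(t)$ be the unweighted covariance matrix of the $X_e(t)$ in the proxy network. The weights $\exp(\beta'X_e)$ are bounded above and below, so the negative Hessian dominates a multiple of
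$$\sum_e\int\Sigma\,\hat C_e^\eps\,dN_e=\sum_e\int\Sigma\,\hat C_e^\eps\lambda_e\,dt+O_P(N\eps^2).$$
The main term dominates $\underline\lambda\int\Sigma\,Y_\eps\,dt$, which is $\underline\lambda$ times the matrix in (NS). Rounding adds an error of $O(\eps)$.
\end{proof}

\section{Lower Bounds Under Feedback}
\label{sec:lower}

\subsection{Networks with a Prescribed Observed Intensity}

We consider $N$ pairs which can be linked. Their identity may be known to the statistician. Let $(\mathcal G_t)$ be the history of the interactions. Suppose that the rates $\lambda_e$, the dissolution hazards $d_e$ and the formation hazards $f_e$ are bounded, non-negative, predictable functions of this history, and that the initial states are independent. Bounded intensities define a process $(C_e,N_e)_e$ without simultaneous jumps.

Given the interactions, the likelihood of the network factorizes over the pairs. Each factor is that of a two-state Markov chain with known hazards, which emits events at rate $\lambda_e$ in state $1$. So $q_e(t):=\IP(C_e(t)=1\,|\,\mathcal G_{t-})$ restarts from $1$ after each event of $e$, and in between it solves
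\begin{equation}
\label{eq:filter}
\dot q_e=-d_eq_e+f_e(1-q_e)-\lambda_eq_e(1-q_e).
\end{equation}
The $(\mathcal G_t)$-intensities $\mu_e:=\lambda_eq_e$ determine the law of the data. A star marks these quantities for the Markov network of a reference model. By \eqref{eq:filter}, $q_e^*$ is bounded away from zero.

\begin{lemma}
\label{lem:realize}
Let $\lambda_e>0$ and $\zeta_e$ be bounded predictable functions of the interactions of all pairs. Let $\zeta_e$ be Lipschitz between the events of $e$, with right limit zero at these events. Put $q_e:=q_e^*\exp(\zeta_e)$ and
$$d_e:=d_e^*-\dot\zeta_e+f_e^*\Big(\frac1{q_e}-\frac1{q_e^*}\Big)+\lambda_e^*(1-q_e^*)-\lambda_e(1-q_e).$$
If $q_e(0)\leq1$ and $0\leq d_e\leq L$, then there is a model with rates $\lambda_e$ and formation hazards $f_e^*$ which satisfies (D) and has $\mu_e=\lambda_eq_e^*\exp(\zeta_e)$.
\end{lemma}

\begin{proof}
Use the dissolution hazards $d_e$ and the initial probabilities $q_e(0)$. Differentiating $\log q_e$ shows that $q_e$ solves \eqref{eq:filter}, and it has the required starting values. Solutions of \eqref{eq:filter} are unique, so $q_e$ is the conditional probability in this model.
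\end{proof}

We will check the condition on $d_e$ by means of
\begin{equation}
\label{eq:dapprox}
d_e=d_e^*-\dot\zeta_e+O(|\zeta_e|+|\lambda_e-\lambda_e^*|).
\end{equation}

\subsection{Proof of Theorem \ref{thm:effect}(ii)}

Choose $\eta\in(r_0,r)$ and $L_0<L$ with $\eta^3/L_0<r^3/L$. The two models have the parameters $\vt_*\pm\eta\eps v_*$. Thus $\lambda_e^\pm=\lambda_e^*\exp(\pm y_e)$ with $y_e:=\eta\eps v_*'W_e$. After an event, we let the model with the higher rate dissolve the edge almost as fast as possible, and the other model hardly at all, until the observed intensities agree. Formally, put
$$p_e:=d_e^*/L,\qquad\chi_e^\pm:=\min\big(L_0U_e,\,2(y_e)_\pm\big),\qquad\zeta_e^\pm:=p_e\chi_e^\mp-(1-p_e)\chi_e^\pm.$$
Then $\zeta_e^\pm=O(\eps)$, and $\zeta_e^\pm$ restarts from zero at each event of $e$. At almost every time, at most one of $\dot\chi_e^+$ and $\dot\chi_e^-$ equals $L_0$, and otherwise these derivatives are $O(\eps)$. By \eqref{eq:dapprox}, the dissolution hazards are within $O(\eps)$ of one of the values
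$$d_e^*,\qquad p_e(L-L_0),\qquad L-(1-p_e)(L-L_0).$$
These stay in a compact subset of $(0,L)$. For large $n$, Lemma \ref{lem:realize} thus provides models $\IP^\pm$. Their pairs are independent, because each hazard depends only on the history of its own pair.

Assumptions (B) and (C) are immediate. Since $\mu_e^\pm=\mu_e^*(1+O(\eps))$, the law of $N_e$ has a density $\exp(O(\eps)(1+N_e(T)))$ with respect to its reference law. For bounded $F$, the mean of $\int Fd\nu_n$ therefore changes by $O(\eps)$. Its variance is $O(1/N)$ in all three models. Hence (LL) holds with the same $\nu$.

By construction,
$$g_e:=\log(\mu_e^+/\mu_e^-)=2y_e-\chi_e^++\chi_e^-=G(2y_e,L_0U_e).$$
The log-likelihood ratio of the data is
$$\Lambda=\sum_e\int g_e\,(dN_e-\mu_e^-dt)-\frac{1+O(\eps)}2\sum_e\int g_e^2\mu_e^-\,dt.$$
Where $g_e\neq0$, the age is $O(\eps)$, and so $\mu_e^-=\lambda_e^*(1+O(\eps))$. Under $\IP^-$, Lemma \ref{lem:occupation} gives
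$$\sum_e\int g_e^2\mu_e^-\,dt\to\sigma^2:=\frac{8\eta^3I}{3L_0}<\frac{8r^3I}{3L}=4z^2.$$
By Rebolledo's theorem, $\Lambda\overset d\to\mathcal N(-\sigma^2/2,\sigma^2)$ under $\IP^-$. For every estimator it follows that
$$\IP^-(\check\psi\geq c'\vt_*)+\IP^+(\check\psi<c'\vt_*)\geq\IE^-\min(1,\exp\Lambda)\to2\Phi(-\sigma/2)>2a.$$
The effects in the two models are $c'\vt_*\pm\eta\eps$ and $\eta>r_0$, so the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:test}(ii)}

We start from the basic network with $\lambda_e^*=\alpha_*:=\alpha(\theta_*,\cdot)$. The constant $\kappa\in(0,1]$ will be small, and the constants in $\lesssim$ do not depend on it. Since $s\geq1$, we have $\eps\leq\rho\leq N^{-5/18}$ and $\rho\leq h$. Write $[x]_y:=\max(-y,\min(y,x))$.

In all models below, edges are initially present with probability $1/2$ and are never formed. By (D), $\exp(Lt)\sum_eC_e(t+)$ is a submartingale whose martingale part has variance $O(N)$. Since $c_0<\exp(-LT)/2$, Assumption (NS) holds uniformly.

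\emph{Step 1: The alternatives.} Take a smooth function $\varphi\neq0$ supported in $(0,1)$, with $|\varphi|\leq1$ and $\int\varphi=0$. Place $\lfloor(T-t_0)/h\rfloor$ consecutive cells of length $h$ in $[t_0,T]$, and let $\varphi_j(t):=\varphi((t-t_0)/h-j+1)$. For signs $\omega_j=\pm1$ put
$$\Delta^\omega:=\kappa\rho\sum_j\omega_j\varphi_j,\qquad\alpha^\omega:=\alpha_*(1+\Delta^\omega).$$
For small $\kappa$ these baselines satisfy (B) and (H). We have $\|\Delta^\omega\|\gtrsim\kappa\rho$. The projection of $\Delta^\omega$ on the span of the components of $Z$ has norm $O(\rho h)$, because these components are Lipschitz and $\int\varphi=0$. For large $n$ this gives
$$\mathcal D(\alpha^\omega)\gtrsim\min_\theta\|\log(1+\Delta^\omega)-(\theta-\theta_*)'Z\|\gtrsim\kappa\rho.$$
Let $\gamma_e:=(1-U_e/\rho)_+$ and $\zeta_e:=\log(1+\gamma_e\Delta^\omega)-\log(1+\Delta^\omega)$. Then $|\zeta_e|\lesssim\rho$ and $|\dot\zeta_e|\lesssim\kappa$. For small $\kappa$ and large $n$, Lemma \ref{lem:realize} gives a model $\IP^\omega$ with baseline $\alpha^\omega$ and
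$$\mu_e^\omega=\mu_e^*(1+\gamma_e\Delta^\omega).$$

\emph{Step 2: Their mixture.} Let the signs be independent and uniform, and let $\bar\IP$ be the resulting law. All expectations in the rest of the proof refer to $\bar\IP$. For $t$ in cell $j$ put
$$\pi_j(t):=\IE(\omega_j\,|\,\mathcal G_t),\qquad m(t):=\kappa\rho\varphi_j(t)\pi_j(t),$$
and let $m:=0$ outside the cells. By the innovation theorem, the observed intensities under $\bar\IP$ are $\bar\mu_e(t)=\mu_e^*(t)(1+\gamma_e(t)m(t-))$.

The likelihood factorizes over the cells, and $\omega_j$ enters only the $j$-th factor. Bayes' formula thus defines $\pi_j$ for every path of the interactions. It is a martingale of finite variation which equals zero at the start of cell $j$. At an event of $e$ it moves from $\pi_j$ to $(\pi_j+y)/(1+\pi_jy)$, where $y=\kappa\rho\varphi_j\gamma_e$. So its jumps are at most $2\kappa\rho$, and they occur at a rate $\lesssim Y_\rho$. We have $N\rho h\geq1$. Rosenthal's inequality, Lemma \ref{lem:proxy}(a) and \eqref{eq:rates} give
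\begin{equation}
\label{eq:m4}
(\IE m(t)^4)^{1/4}\lesssim\kappa^2\rho^2\sqrt{N\rho h}=\kappa^2\eps.
\end{equation}
Moreover, $m$ is the sum of a drift term and a martingale with jumps at most $2\rho^2$. The drift is bounded by $\kappa\sup|\dot\varphi|$, which is at most $L/8$ for small $\kappa$.

\emph{Step 3: Following $m$ at bounded speed.} A bounded hazard cannot reproduce the jumps of $m$. We therefore put $\varsigma:=N\rho^5\geq\rho^2$ and define $\tilde m$ by
$$\frac{d\tilde m}{dt}=\frac L4\Big[\frac{m-\tilde m}\varsigma\Big]_1,\qquad\tilde m(0)=0.$$
This process is continuous and adapted to $(\mathcal G_t)$. It satisfies $|\tilde m|\leq\kappa\rho$, since it moves towards $m$. Let $x:=m-\tilde m$. The drift of $x$, multiplied by $\sgn x$, is at most $-L/8+(L/4)\Ind(|x|<\varsigma)$. Apply the change of variables formula to $|x|^5$. The second order remainder at a jump is $\lesssim\rho^4(|x|+\varsigma)^3$. Since $x(0)=0$ and $\IE|x(T)|^5\geq0$, we get
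\begin{align*}
\int_0^T\IE x^4\,dt&\lesssim\varsigma^4+\rho^4\int_0^T\IE\big((|x|+\varsigma)^3Y_\rho\big)\,dt\\
&\lesssim\varsigma^4+\varsigma\Big(\int_0^T\IE x^4\,dt\Big)^{3/4},
\end{align*}
where the second line uses H\"older's inequality and Lemma \ref{lem:proxy}(a). As $x$ is bounded, this implies
\begin{equation}
\label{eq:x4}
\int_0^T\IE x^4\,dt\lesssim\varsigma^4.
\end{equation}

\emph{Step 4: The null model.} Take $\lambda_e=\alpha_*$ and $\zeta_e:=\log(1+\gamma_e[\tilde m]_{LU_e/4})$. This function restarts from zero at the events of $e$, and it is continuous at the events of the other pairs. It satisfies $|\zeta_e|\lesssim\rho$ and $|\dot\zeta_e|\leq L/4+\kappa+o(1)$. For $\kappa\leq L/8$ and large $n$, Lemma \ref{lem:realize} gives a model $\IP^0$ in which $H_0$ holds and
$$\mu_e^0=\mu_e^*\big(1+\gamma_e[\tilde m]_{LU_e/4}\big).$$
The truncation of $\tilde m$ is active only for pairs with $U_e<4|\tilde m|/L$. Their number is $\lesssim(1+N|\tilde m|)\Gamma$, with $\Gamma$ from Lemma \ref{lem:proxy}(a). The Kullback-Leibler divergence between the laws of the data therefore satisfies
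\begin{align*}
\mathrm{KL}(\bar\IP,\IP^0)\leq\IE\sum_e\int_0^T\frac{(\bar\mu_e-\mu_e^0)^2}{\mu_e^0}\,dt
&\lesssim\int_0^T\IE\Big(x^2Y_\rho+\tilde m^2(1+N|\tilde m|)\Gamma\Big)dt\\
&\lesssim N\rho\varsigma^2+\rho^2+N(\kappa^6\eps^3+\varsigma^3).
\end{align*}
The last step uses H\"older's inequality, \eqref{eq:m4} and \eqref{eq:x4}. Now $N\rho\varsigma^2=N^3\rho^{11}\leq N^{-1/18}$, $N\varsigma^3\leq N^{-1/6}$ and $N\eps^3=1$. Hence $\mathrm{KL}(\bar\IP,\IP^0)\lesssim\kappa^6+o(1)$. By Pinsker's inequality, the total variation distance is at most $a$ for small $\kappa$ and large $n$. The maximum over $\omega$ dominates the average, and the proof is complete. \qed

\section{Exogenous Networks}
\label{sec:exo}

\subsection{Proof of Theorem \ref{thm:exo}(i)}

Assumption (E) implies (C), so $\tilde\vt-\vt_0=O_P(\eps)$ by Lemma \ref{lem:pilot}. Given the network, $\mathcal Q(\vt_0)$ is a sum of independent terms, one for each pair. By the moment formulas for Poisson processes, the second moment of the term of $e$ is $\lesssim\ell^{-1}\int C_e\,dt$. The conditional variance is thus $O(N/\ell)$. With the Lipschitz functions $g_e:=W_e\lambda_e$ and $\int_0^1K_0=1$, the conditional mean is
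$$\sum_e\int_0^{T-\ell}g_e(t)C_e(t)\int_0^1K_0(u)\big(C_e(t+\ell u)-1\big)\,du\,dt.$$
A time $t$ contributes only if the edge dissolves in $[t,t+\ell)$. We assign $t$ to the first such dissolution. Every dissolution then contributes $O(\ell)$. Call a dissolution at time $t_1$ \emph{isolated} if $t_1\in[\ell,T-\ell]$ and the pair has no formation in $[t_1-\ell,t_1+\ell]$. An isolated dissolution contributes
$$-\ell\int_0^1g_e(t_1-\ell y)\int_y^1K_0(u)\,du\,dy=O(\ell^2),$$
because $\int_0^1uK_0(u)du=0$.

The expected number of dissolutions is at most $LNT$. The number of formations exceeds the number of dissolutions by at most $N$. Given the past, a formation is followed within time $\ell$ by at most $L\ell$ dissolutions of the same pair on average, and the same holds with the roles reversed. Hence the expected number of dissolutions which are not isolated is $O(N\ell)$. We conclude that
$$\mathcal Q(\vt_0)=O_P\big(N\ell^2+\sqrt{N/\ell}\big)=O_P(N^{3/5}).$$
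The same calculation, without the cancellation at isolated dissolutions, gives $\partial_\vt\mathcal Q(\vt_0)+\sum_kW_kW_k'=O_P(N\ell)$. On the unit ball around $\vt_0$, the second derivatives of $\mathcal Q$ are $\lesssim\ell^{-1}\sum_kN_{e_k}(\tau_k,\tau_k+\ell]=O_P(N)$. Taylor's formula and (LL) yield
$$\hat\vt-\vt_0=O_P(N^{-2/5}+\ell\eps+\eps^2)=O_P(N^{-2/5}).\qquad\qed$$

\subsection{Proof of Theorem \ref{thm:exo}(ii)}

We hide the change of the parameter in rare, short gaps of the edges. Let $C_e^*$ be the basic network. For $i=0,1$, model $i$ has the rates $\lambda_e^*\exp(i\kappa\ell^2v'W_e)$. Choose $A\geq1+\sup|W_e|$ and put
$$p_e:=\exp\big(-\kappa\ell^2(A+iv'W_e)\big).$$
The pairs are independent, and we drop the index $e$. Let $V$ be a two-state Markov chain independent of $C^*$, with $\IP(V(0)=1)=p(0)$. It jumps from $0$ to $1$ at rate $1/\ell$, and from $1$ to $0$ at rate
$$\frac1p\Big(\frac{1-p}\ell-\dot p\Big).$$
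For large $n$ this rate is non-negative and $\lesssim\kappa\ell$. The forward equation gives $\IP(V(t)=1)=p(t)$. Let $C:=C^*V$, and generate the events as a Poisson process given $C$. Let $(\mathcal F_t)$ be the history of the edges $C$ and of the events.

\emph{The assumptions hold.} The dissolution hazard of $C$ is $L/2+O(\ell)\leq L$. Consider the conditional odds of $C^*=1$ against $C^*=0$ during a period with $C=0$. They are $\lesssim\kappa\ell$ at its start, whether this is a dissolution or time $0$. They decrease during the period, because $C^*$ never returns to $1$. The formation hazard is at most $1/\ell$ times these odds, so it is at most $L$ for small $\kappa$. Thus (D) and (E) hold. The mean intensities equal those of the reference model times $\exp(-\kappa A\ell^2)$, so (LL) follows from the independence of the pairs.

\emph{The laws are close.} Given $C^*$, the events form a Cox process with intensity $\mu(1+\xi)$, where
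$$\mu:=C^*\lambda^*\exp(-\kappa A\ell^2),\qquad\xi:=V/p-1.$$
The function $\mu$ is the same in both models. Let $\tilde\xi$ be an independent copy of $\xi$, and let $F(t):=\exp(\int_0^t\mu\xi\tilde\xi\,du)$. All expectations below are conditional on $C^*$. The $\chi^2$-divergence of the Cox process from the Poisson process with intensity $\mu$ equals $\IE F(T)-1$.

The process $\xi$ has mean zero and drift $-\xi/(\ell p)$. It satisfies $\xi^2=\sigma^2+(\sigma^2-1)\xi$ with $\sigma^2:=(1-p)/p\lesssim\kappa\ell^2$. Therefore $m_0:=\IE F$, $m_1:=\IE F\xi$ and $m_2:=\IE F\xi\tilde\xi$ solve
\begin{align*}
\dot m_0&=\mu m_2,\\
\dot m_1&=-\frac{m_1}{\ell p}+\mu\big(\sigma^2m_1+(\sigma^2-1)m_2\big),\\
\dot m_2&=-\frac{2m_2}{\ell p}+\mu\big(\sigma^4m_0+2\sigma^2(\sigma^2-1)m_1+(\sigma^2-1)^2m_2\big).
\end{align*}
The function $F$ is bounded. For large $n$, the sum $y:=|m_1|+|m_2|$ thus satisfies $y(0)=0$ and $\dot y\leq-y/(2\ell)+O(\kappa^2\ell^4)$. Hence $y\lesssim\kappa^2\ell^5$, and $\IE F(T)-1\lesssim\kappa^2/N$ uniformly in $C^*$. For all $N$ pairs together, the $\chi^2$-divergence is $\lesssim\kappa^2$. Both laws of the data are therefore within total variation distance $O(\kappa)$ of a common law. Choosing $\kappa$ small completes the proof. \qed

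\end{document}
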